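# A Single Error Can Take Over a Cumulative Knowledge Process Before It Is Tamed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cumulative knowledge processes of Brandenberger, Marcussen, Mossel and Sudan, each new unit of knowledge builds on several earlier units and checks each dependency, with probability $p$, to depth $k$. The guarantee sought there is that every error is eventually eliminated. We ask how much of the corpus an error can contaminate in the meantime. A burst of $L$ false units is planted once in a correct corpus of $n$ units, and all later authors are honest.

If every unit has one parent, $L$ must be of order $n$ to have a visible effect. If units have $m>1$ parents on average, attachment is uniform, and checks are frequent and deep enough, there is a sharp threshold at
$$L=\frac p{k!}\Big(\frac{m\log n}{m-1}\Big)^k.$$
Above it, one wrong step followed by a chain of correct deductions makes a $1-o(1)$ fraction of all accepted knowledge false, although the error is later eliminated with probability one. Below it, no burst of any shape contaminates more than a polynomially small fraction, and we determine the exponent. Under preferential attachment the threshold is $n^{m/(2m-1)+o(1)}$.

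## 1 Introduction

Coding theory distinguishes scattered errors from bursts. A code may withstand a constant rate of independent errors and still fail on a short run of consecutive ones. This paper studies bursts in the setting of cumulative knowledge, where a unit (a theorem, a paper, a library) is valid only if its derivation is correct and the units it uses are valid.

Ben-Eliezer, Mikulincer, Mossel and Sudan [BEMMS] modelled a corpus as a growing random tree in which authors check a few of their ancestors. Brandenberger, Marcussen, Mossel and Sudan [BMMS] allowed several parents, general attachment rules and adversarial insertions. Their message is that local checking eliminates errors whatever the number of parents and across a wide class of attachment rules.

Elimination says that each error disappears in the end. A reader consults the corpus at a finite time, and needs most of it to be correct then. So we ask:

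> How many false units must be planted, on a single occasion, so that at some later time almost everything that is accepted is false?

The answer depends strongly on both the number of parents and the attachment rule. It is linear in the size of the corpus for trees. With several parents, it is a fractional power under preferential attachment and polylogarithmic under uniform attachment.

### 1.1 Cumulative Knowledge Processes with a burst

Formal definitions are in Section 2.

**Growth model.** Units are the nodes of a directed acyclic graph (DAG). A new node chooses $M$ parents, where $M\ge1$ is a bounded random variable with mean $m$. An accepted node with $d$ accepted children is chosen with probability proportional to $\mathbf a(d)=1+bd$. Uniform attachment is $b=0$, and preferential attachment is $b=1$.

**Error model.** A node is *False* if it or one of its ancestors was derived incorrectly, and *True* otherwise. An honest author derives incorrectly with probability $\epsilon$. To isolate the effect of the burst, we take $\epsilon=0$ unless stated otherwise.

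**Definition 1 (Burst).** Start from any DAG of $n$ True nodes with bounded in-degrees. A *burst* of size $L$ is a sequence of $L$ False nodes with bounded in-degrees, added consecutively by an adversary. We call these nodes *planted* and all later nodes *honest*. The *chain* is the burst $x_1\to x_2\to\dots\to x_L$ in which each node has one parent and only $x_1$ is derived incorrectly.

**Checking process.** A new honest node inspects each of its parent edges with probability $p\in(0,1)$, looking for an error within distance $k$. If it finds one, the nodes leading to that error are retracted and receive no more children. Our results hold for the three mechanisms used in the elimination theorem of [BMMS]: Exhaustive BFS, Parent-wise BFS and Complete.

### 1.2 Main results

**Definition 2 (Peak and takeover).** Let $F_t$ be the number of accepted False nodes after $t$ honest steps, and $Y_t$ the number of True nodes. The *peak* of a burst is
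$$\rho=\sup_{t\ge0}\frac{F_t}{F_t+Y_t}.$$
The burst *takes over* if $\rho\to1$ in probability as $n\to\infty$.

All parameters other than $n$ and $L$ are fixed, logarithms are natural, and "whp" means with probability tending to 1. Lower bounds on $\rho$ hold for all $p$ and $k$. For upper bounds we assume $k\ge2$ and
$$p>\max\Big\{\frac{b+2}{b+3},\ \frac{b+2}{(b+1)(k-1)}\Big\}.\tag{H}$$
For $k\ge4$, this says $p>2/3$ under uniform attachment and $p>3/4$ under preferential attachment. It is implied by the sufficient condition for elimination in [BMMS, §3.2], taken with no honest errors and no adversary.

**Theorem 1 (Uniform attachment).** *Let $b=0$ and $m>1$, and set*
$$L_*(n)=\frac p{k!}\Big(\frac{m\log n}{m-1}\Big)^k.$$
*Suppose $L/L_*(n)\to\lambda\in(0,\infty)$.*

1. *If $\lambda>1$, the chain takes over.*
2. *If $\lambda<1$ and (H) holds, every burst has $\rho\le n^{\lambda^{1/k}-1+o(1)}$ whp. The chain attains this bound.*

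**Theorem 2 (Preferential attachment).** *Let $b>0$ and $m>1$, and set*
$$\gamma=\frac{mb}{mb+m-1}.$$
*Suppose $L=n^{\beta+o(1)}$ with $0<\beta<1$.*

1. *If $\beta>\gamma$, the chain takes over.*
2. *If $\beta<\gamma$ and (H) holds, every burst has $\rho\le n^{\beta/\gamma-1+o(1)}$ whp. The chain attains this bound.*

For example, with two parents and $k=4$, the threshold is $\frac{2p}3(\log n)^4$ for $b=0$ and $n^{2/3+o(1)}$ for $b=1$. In the second case, deeper checks do not change the exponent.

Takeover occurs even though checking succeeds in the end.

**Theorem 3 (Elimination).** *Under (H), for every burst, $F_t=0$ for all large $t$ almost surely.*

The effect requires several parents.

**Proposition 4 (One parent).** *If $M=1$, then for all $p,k$, every burst and every $\zeta>0$, we have $\mathbf P\{\rho\ge\zeta\}=O\big(L/(\zeta n)\big)$.*

Finally, polylogarithmic takeover persists when honest authors also make mistakes, and so cause retractions of their own.

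**Theorem 5 (Honest errors).** *Let $b=0$, $m>1$ and $\epsilon\in[0,1)$. For all $p,k$, the chain takes over whenever $L/(\log n)^k\to\infty$.*

### 1.3 Related work

The closest results are [BEMMS, Theorem 2.7] and [BMMS, §3.3]. They bound the expected amount of accepted false knowledge at a given time when there is no adversary. The first paper leaves open, for trees, the study of regimes in which almost all accepted nodes are false. The adversary in the second acts at a constant rate forever, and is studied with respect to elimination and survival. We know of no earlier work on the peak caused by one insertion. Our potential in Section 4 adapts the exponential potentials of these two papers, but we use none of their theorems.

**Descendants in random DAGs.** Without checking, the spread of one node's descendants is understood. In the uniform DAG with $m\ge2$ parents per node, the descendants of node $n$ come to dominate after about $n^{m/(m-1)}$ steps [Bu, Theorem 6]. The same scale appears in [J]. Both papers orient edges the other way. Our subject is the race between this spread and retraction.

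**Removal from the top.** In the birth-and-assassination process [AK, Bo], an individual is at risk only once its ancestors are gone. A chain protects its lower nodes in a similar way. Here, however, removal speeds up with time, because a node's own descendants do the checking.

### 1.4 Open problems

**Honest errors.** For $\epsilon>0$ we prove only the takeover direction. Is there again a sharp threshold of order $(\log n)^k$?

**Adaptive planting.** Our upper bounds concern nodes planted at once. Can an adversary do better by spreading $L$ insertions over time?

**Other attachment functions.** What is the threshold for $\mathbf a(d)=(1+d)^\theta$ with $0<\theta<1$?

### 1.5 Proof sketches

We run the process in continuous time, so that each node receives edges at $m$ times its attachment weight.

**Takeover (Section 3).** One False parent makes a node False. So while False nodes are rare and out of reach of the checks, their share grows like $(L/n)e^{(m-1)s}$.

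Meanwhile the chain is retracted from the top. For $b=0$, the top node has about $(ms)^{k-1}/(k-1)!$ descendants at distance $k-1$, and each of them triggers its retraction at rate $pm$. About $p(ms)^k/k!$ chain nodes are therefore gone by time $s$. For $b>0$ the corresponding number is about $e^{mbs}$. At the threshold, the chain lasts just long enough for the False share to reach order one.

**Containment (Section 4).** We must also show that the damage stops growing once the burst is gone. The potentials of [BEMMS, BMMS] charge a fixed factor for each generation between a node and an error. This loses a power of $n$, which is too much to locate the threshold.

We instead charge a factor $1+\min(1,K/h)$ for an ancestor with $h$ suitable children, since such an ancestor is found $h$ times faster. The resulting potential is still a supermartingale. Old nodes have many children, so the loss is only $n^{o(1)}$.

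## 2 The family of processes

We follow [BMMS, §2]. A node is born $\mathsf{CT}$ (correctly derived) or $\mathsf{CF}$ (incorrectly derived). It may later be relabelled $\mathsf{PF}$ (proclaimed false). Nodes that are not $\mathsf{PF}$ are $\mathsf{PT}$; these are the accepted nodes. A $\mathsf{PT}$ node is *minimal false* if it is $\mathsf{CF}$ or has a $\mathsf{PF}$ parent.

Edges point from parent to child and are counted with multiplicity. Distances are along directed paths. The weight of a $\mathsf{PT}$ node is $w(u)=1+b\deg_{\mathsf{PT}}(u)$, where $\deg_{\mathsf{PT}}$ counts edges to $\mathsf{PT}$ children. Let $D$ bound $M$ and all in-degrees, and put $C_0=1+bD$. The process starts just after the burst, with all nodes $\mathsf{PT}$.

**Definition 3 (Honest step).**

1. A new node $v$ draws $M$ and then chooses $M$ parents independently among the $\mathsf{PT}$ nodes, in proportion to $w$.
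2. It is labelled $\mathsf{CF}$ with probability $\epsilon$, and $\mathsf{CT}$ otherwise.
3. Each new edge is *inspected* independently with probability $p$.
4. For each inspected edge $(u,v)$ in turn, the author examines $v$, then searches breadth-first from $u$ upward to depth $k-1$ for a minimal false node. A node so found is relabelled $\mathsf{PF}$, together with its descendants in the examined subgraph.

Exhaustive BFS ends the step at the first discovery. Parent-wise BFS moves on to the next edge. Complete finishes every search.

Call a new edge $(u,v)$ *successful* if it is inspected and, at the start of the step, some minimal false node lies within distance $k-1$ above $u$. We use only three properties, which all three mechanisms have.

- **(P1)** Suppose $v$ is $\mathsf{CT}$. If no edge is successful, nothing is relabelled. If some edge is successful, $v$ is relabelled. If exactly one edge $(u,v)$ is successful, $u$ is relabelled too.
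- **(P2)** Every $\mathsf{PF}$ node that was born $\mathsf{CT}$ has a $\mathsf{PF}$ parent. In particular, True nodes stay $\mathsf{PT}$.
- **(P3)** An old node is relabelled only if it lies within distance $k-1$ above $u$ for some inspected edge $(u,v)$. In particular, a step relabels $O(1)$ nodes.

**Continuous time.** Let $V$ be the total weight of the True nodes and $W$ that of the $\mathsf{PT}$ False nodes. Put
$$Z=V+W,\qquad y=V/Z,\qquad f=W/Z.$$
We use the standard embedding in which steps occur at rate $Z$. It leaves $\rho$ unchanged, and it does not explode because $Z\le C_0(F+Y)$. A $\mathsf{PT}$ node $u$ receives edges at expected rate $mw(u)$.

Write $\mathcal DX$ for the drift of a process $X$: its time derivative plus $Z$ times its expected jump. Write $\mathcal D^+X$ for the contribution of the positive jumps. We use three standard facts.

- **(F1)** Suppose $X\ge0$ and $\mathcal DX\le r(s)X$ before a stopping time, where $r$ is deterministic. Then the stopped process $X_s\exp(-\int_0^sr)$ is a supermartingale. So it ever exceeds $\theta X_0$ with probability at most $1/\theta$.
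- **(F2)** A martingale started at 0, with jumps at most $C$ in size and predictable quadratic variation at most $v$, ever exceeds $a$ in absolute value with probability at most $2\exp\big(-a^2/(2v+2Ca)\big)$ [F, vdG].
- **(F3)** A counting process with continuous compensator $A_s$ can be represented as a unit Poisson process evaluated at $A_s$.

Suppose $A\ge0$ and $B>0$ are pure-jump processes, and $B$ is nondecreasing with jumps at most $C_0$. Comparing $(A+\Delta A)/(B+\Delta B)$ with $A/B$ gives
$$\mathcal D\frac AB\le\frac{\mathcal D^+A}B-\frac AB\cdot\frac{\mathcal DB}{B+C_0}.\tag{1}$$

**Two time scales.** Put $\ell=\log n$. We say *(A) holds* if $\epsilon=0$, $m>1$, and one of the following is true:

- $b=0$ and $L/L_*\to\lambda\in(0,\infty)$. We then put $\alpha=\lambda^{1/k}$.
- $b>0$ and $L=n^{\beta+o(1)}$ with $0<\beta<1$. We then put $\alpha=\beta/\gamma$.

Define
$$T_L=\begin{cases}\frac1m(k!\,L/p)^{1/k},&b=0,\\[2pt] \frac{\log L}{mb},&b>0,\end{cases}\qquad\qquad T_*=\frac{\log(n/L)}{m-1}.$$
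These are the lifetime of the chain and the time the False share needs to reach order one. Under (A), both are $\Theta(\ell)$, and
$$\frac Ln\,e^{(m-1)T_L}=e^{(m-1)(T_L-T_*)}=n^{\alpha-1+o(1)}.\tag{2}$$

The weight $V$ can drop when False children are retracted. So we also use the nondecreasing quantity
$$U=Y+b\cdot\#\{\text{edges between True nodes}\},$$
which satisfies $Y\le U\le\min(V,C_0Y)$. Let $\tau$ be the first time that $W>U/\ell^2$. Before $\tau$ we have $f\le\ell^{-2}$.

**Lemma 6 (Early growth).** *Assume (A) and fix $\eta\in(0,1)$. For every burst, whp $\tau>(1-\eta)T_*$, and for all $s\le(1-\eta)T_*$,*
$$W(s)\le\ell Le^{m(1+b)s},\qquad U(s)\ge\frac n\ell\,e^{(1+bm)s},\qquad\frac{W(s)}{U(s)}\le\ell^2\,\frac Ln\,e^{(m-1)s}.$$

*Proof.* An edge from a False parent adds at most $b$ to that parent's weight and accounts for at most one new False node. So $\mathcal DW\le m(1+b)W$. Since $W(0)\le C_0L$, (F1) gives the first bound at all times.

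Next,
$$\mathcal DU=Z\,\mathbf E\{(1+bM)y^M\}\ge(1+bm)(1-Df)\,U.$$
By (1), $\mathcal D(1/U)\le-(1+bm-O(\ell^{-2}))/U$ before $\tau$. So (F1) gives the second bound, and hence the third, for $s\le\min(\tau,T_*)$.

For $s\le(1-\eta)T_*$, the third bound is at most $\ell^2(L/n)^\eta<\ell^{-2}$. Hence $\tau$ does not occur by then. ∎

**Lemma 7 (Generation sizes).** *Let $N_0\equiv1$. Let $N_1,\dots,N_{k-1}$ be nondecreasing pure-jump processes with bounded jumps, $0\le N_j(0)\le1$ and $\mathcal DN_j\le mN_{j-1}$. As $S\to\infty$, with probability $1-e^{-\Omega(\sqrt S)}$,*
$$N_j(s)\le\frac{(ms)^j}{j!}+O(S^{j-1/4})\qquad\text{for all }s\le S\text{ and }j\le k-1.$$
*If also $\mathcal DN_j\ge m(1-O(1/S))N_{j-1}$ before some stopping time, then on the same event $N_j(s)\ge(ms)^j/j!-O(S^{j-1/4})$ for $s\le S$ up to that time.*

*Proof.* Use induction on $j$, stopping if the upper bound for $N_{j-1}$ fails. The stopped martingale $N_j-N_j(0)-\int\mathcal DN_j$ has predictable quadratic variation $O(S^j)$ on $[0,S]$. By (F2), it stays within $S^{j-1/4}$ of zero except with probability $e^{-\Omega(S^{j-1/2})}$. Integrating the bounds for $N_{j-1}$ now gives those for $N_j$. ∎

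## 3 Proof of Takeover

In this section the burst is the chain. The following theorem gives part 1 of Theorems 1 and 2, and the attainment claim in part 2.

**Theorem 8 (Peak of the chain).** *Assume (A). If $\alpha>1$, the chain takes over. If $\alpha\le1$, then $\rho\ge n^{\alpha-1-o(1)}$ whp.*

### 3.1 The speed of retraction along a chain

By (P2), the $\mathsf{PF}$ chain nodes at time $s$ form an initial segment $x_1,\dots,x_{I(s)}$.

**Lemma 9.** *Let $S=\Theta(\ell)$, and let $L$ and $\epsilon$ be arbitrary. Then whp*
$$I(S)\le(1+o(1))\frac{p(mS)^k}{k!}\quad\text{if }b=0,\qquad\qquad I(S)\le n^{o(1)}e^{mbS}\quad\text{if }b>0.$$

*Proof.* For a chain node $x$, let $P_j^x$ be the sum, over directed paths of length $j$ from $x$, of $\mathbf a(\text{out-degree of the endpoint})$. Labels are ignored here, so $P_j^x$ is nondecreasing. Initially it is at most $1+b$.

A new edge from $u$ adds $b$ for each path of length $j$ from $x$ to $u$. It also adds 1 for each such path of length $j-1$. Therefore, with $P_{-1}^x=0$,
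$$\mathcal DP_j^x\le mb\,P_j^x+m\,P_{j-1}^x.\tag{3}$$
Put $H^x=\sum_{j\le k-1}P_j^x$. By (P3), the jumps of $I$ have bounded size and occur at rate at most $pm\,H^{x_{I+1}}$. Below, indices above $L$ are ignored.

**Case $b>0$.** Let $J_0=\lceil S^{k+2}e^{mbS}\rceil$. Call $x$ *heavy* once $H^x>S^ke^{mbS}$. From (3), $\mathbf EH^x(S)=O(S^{k-1}e^{mbS})$. So the expected number of heavy nodes among $x_1,\dots,x_{J_0}$ at time $S$ is $O(J_0/S)$.

Each node plays the role of $x_{I+1}$ in at most one jump. The expected number of jumps made while $x_{I+1}$ is not heavy is at most $mS^{k+1}e^{mbS}=O(J_0/S)$. Hence $\mathbf E\min(I(S),J_0)=O(J_0/S)$, and $I(S)<J_0$ whp.

**Case $b=0$.** Let $J_0=\lceil2p(mS)^k/k!\rceil$. Now $P_j^x$ counts paths, and its jumps are at most $D^j$. By Lemma 7 and a union bound, whp the upper bounds of that lemma hold for all of $x_1,\dots,x_{J_0+1}$. While they hold and $I<J_0$, the process $I$ jumps at rate at most
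$$pm\frac{(ms)^{k-1}}{(k-1)!}+O(S^{k-5/4}).$$
By (F3), whp it makes at most $(1+o(1))p(mS)^k/k!$ such jumps by time $S$. It remains to show that only $o(S^k)$ of them have size greater than 1.

Let $\mathcal N$ be the set of nodes within distance $k-1$ below one of $x_1,\dots,x_{J_0+1}$. While the bounds hold, $|\mathcal N|=\ell^{O(1)}$. Steps with two edges from $\mathcal N$ then occur at rate at most $D^2|\mathcal N|^2/Z\le\ell^{O(1)}/n$. So whp there is no such step by time $S$, and every node of $\mathcal N$ has at most one incoming edge from $\mathcal N$.

On this event, suppose a step relabels both $x_i$ and $x_{i+1}$, where $i=I+1\le J_0$. By (P3), both lie within distance $k-1$ above the new node's unique parent $u$ in $\mathcal N$. The upward path from $u$ inside $\mathcal N$ is unique, so it meets $x_{i+1}$ one step before $x_i$. Thus $u$ is within distance $k-2$ below $x_{i+1}$.

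Steps with such a parent occur at rate $O(S^{k-2})$. Whp there are $o(S^k)$ of them by time $S$. This proves the bound for $\min(I(S),J_0)$, and hence for $I(S)$. ∎

### 3.2 Takeover without honest errors

Fix $J<L$ and divide the False nodes into two classes.

- The *exposed* nodes are $x_1,\dots,x_J$, the honest nodes born $\mathsf{CF}$, and, recursively, the honest nodes with an exposed parent.
- All other False nodes, including $x_{J+1},\dots,x_L$, are *sheltered*.

Let $\xi$ be the fraction of $Z$ carried by the exposed $\mathsf{PT}$ nodes. Let $\sigma$ be the time at which $x_J$ becomes $\mathsf{PF}$. Ignoring labels, put
$$B=\#\{\text{sheltered nodes}\}+b\cdot\#\{\text{edges between sheltered nodes}\}.$$

**Lemma 10.** *Suppose $b=0$ or $\epsilon=0$. Before $\sigma$, we have $Y/F\le C_0V/B$ and*
$$\mathcal D\frac VB\le-\Big[(1-\epsilon)\,\mathbf E\{(M-1)y^{M-1}\}-bmD\xi-O\Big(\frac1{L-J}\Big)\Big]\frac VB.$$

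*Proof.* A sheltered node is born $\mathsf{CT}$, and each of its parents is True, sheltered or $x_J$. By (P2) and induction in order of birth, all sheltered nodes are $\mathsf{PT}$ before $\sigma$. Hence $F\ge B/C_0$, which gives the first claim. It also follows that their total weight $zZ$, where $z=1-y-\xi$, is at least $B$.

Counting new sheltered nodes and the edges they receive from sheltered parents,
$$\begin{aligned}\mathcal DB&=(1-\epsilon)Z\,\mathbf E\big\{(y+z)^M-y^M+bMz(y+z)^{M-1}\big\}\\&\ge(1-\epsilon)B\,\big[\mathbf E\{My^{M-1}\}+bm(1-D\xi)\big].\end{aligned}$$
Similarly,
$$\mathcal D^+V\le V\big[(1-\epsilon)\mathbf E\{y^{M-1}\}+bm\big].$$
Now apply (1), using $b\epsilon=0$ and $B\ge L-J$. ∎

*Proof of Theorem 8.* For a small constant $\delta>0$, set
$$J=\lceil(1-\delta/2)L\rceil\quad\text{if }b=0,\qquad\qquad J=\lceil L^{1-\delta/2}\rceil\quad\text{if }b>0.$$
By Lemma 9, whp $\sigma>(1-\delta)T_L$. Also $L-J=\Omega(L)$, so $V(0)/B(0)=O(n/L)$.

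**Case $\alpha\le1$.** Let $S=(1-\delta)T_L$. By (2), $S\le(1-\delta/2)T_*$ for large $n$, so $\tau>S$ whp. Before $\tau$ we have $\xi\le f\le\ell^{-2}$, so the bracket in Lemma 10 is $m-1-o(1)$. By (F1), whp
$$\frac{F(S)}{Y(S)}\ge n^{-o(1)}\,\frac Ln\,e^{(m-1)S}\ge n^{\alpha-1-O(\delta)}.$$
Since $\delta$ is arbitrary, the claim follows.

**Case $\alpha>1$.** By (2), we can choose $\delta$ so that $T_*\le(1-2\delta)T_L$ for large $n$. Fix $\zeta\in(0,1)$, and let $\sigma'$ be the first time that $Y/(F+Y)<\zeta$. We must show that $\sigma'<\infty$ whp.

Before $\sigma'$ we have $y\ge\zeta/C_0$, and so
$$\mathbf E\{(M-1)y^{M-1}\}\ge c_\zeta:=(m-1)(\zeta/C_0)^D.\tag{4}$$
For $\eta>0$, put
$$S_0=(1-\eta)T_*,\qquad S=S_0+\frac{2\eta(m-1)}{c_\zeta}\,T_*.$$
Take $\eta$ small enough, given $\delta$ and $\zeta$, that $S\le(1-\delta)T_L$. Then whp $\tau>S_0$ and $\sigma>S$.

If $b>0$, we must also control $\xi$. As in Lemma 6, whp the exposed weight is at most $\ell Je^{m(1+b)s}$ at all times. Since $Z\ge U$ and $U$ is nondecreasing, whp for all $s\le S$,
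$$\xi(s)\le\ell^2\,\frac Jn\,e^{(m-1)S_0}\,e^{m(1+b)(S-S_0)}\le\ell^2\,\frac JL\,n^{O(\eta)}.$$
Here $J/L=n^{-\beta\delta/2+o(1)}$. After decreasing $\eta$ if necessary, whp $\xi\le1/\ell$ on $[0,S]$.

Stop the process at the earliest of the following times:

- $\sigma$ or $\sigma'$;
- $\tau$, if $\tau\le S_0$;
- the first time $\xi>1/\ell$, if $b>0$.

Until then, the bracket in Lemma 10 is at least $m-1-o(1)$ on $[0,S_0]$, and at least $c_\zeta-o(1)$ on $[S_0,S]$. Whp only $\sigma'$ can stop the process by time $S$. So by (F1), whp either $\sigma'\le S$ or
$$\frac{Y(S)}{F(S)}\le n^{o(1)}\,\frac nL\,e^{-(1+\eta)(m-1)T_*}=n^{o(1)}\Big(\frac Ln\Big)^\eta=o(1).$$
The second alternative also implies $\sigma'\le S$. ∎

**Remark.** For $b=0$, the time $\sigma'$ is reached after $n^{m/(m-1)+o(1)}$ steps whp. Indeed, the proof gives $\sigma'=(1+o(1))T_*$. The number of nodes at that time is $n^{1+o(1)}e^{T_*}$, by Lemma 6 for the lower bound and (F1) for the upper bound. Under (H), a polylogarithmic burst therefore causes at least $n^{m/(m-1)-o(1)}$ honest nodes to be accepted and later retracted.

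### 3.3 Takeover with honest errors

*Proof of Theorem 5.* Fix $\zeta$, and define $\sigma'$ and $c_\zeta$ as above. Take
$$S=\frac{2\ell}{(1-\epsilon)c_\zeta},\qquad J=\Big\lceil\frac{2p(mS)^k}{k!}\Big\rceil=o(L).$$
By Lemma 9, $\sigma>S$ whp. By (4), the bracket in Lemma 10 is at least $(1-\epsilon)c_\zeta-o(1)$ before $\min(\sigma,\sigma')$. Since $V(0)/B(0)\le n$, (F1) shows that whp either $\sigma'\le S$ or $Y(S)/F(S)\le n^{-1+o(1)}$. In both cases $\sigma'\le S$. ∎

## 4 Proof of Containment

In this section $\epsilon=0$ and the burst is arbitrary. The next theorem completes the proofs of Theorems 1 and 2.

**Theorem 11 (Containment).** *Assume (A), (H) and $\alpha<1$. Then every burst has $\rho\le n^{\alpha-1+o(1)}$ whp.*

**Lineages.** Every False node born $\mathsf{CT}$ has a False parent. Call the first such parent its *predecessor*. Starting from a $\mathsf{PT}$ False node $v$, follow predecessors until the first minimal false node $v_0$. The resulting path
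$$\Lambda(v)=(v_0,\dots,v_d=v)$$
is the *lineage* of $v$. All its nodes are $\mathsf{PT}$.

If $v$ is still $\mathsf{PT}$ after a step, its new lineage is a final segment of the old one. If $v_i$ was relabelled in that step, the new lineage omits $v_0,\dots,v_i$.

**Pure children.** An honest node is a *pure child* of a False node $x$ if exactly one of its incoming edges comes from a False node, and that node is $x$. Let $h(x)$ count the pure children of $x$ born so far.

By (P2), a pure child of $x$ can be $\mathsf{PF}$ only if $x$ is. A step gives a pure child to at most one node. A $\mathsf{PT}$ False node $x$ gains pure children at rate
$$w(x)\,\mathbf E\{My^{M-1}\}\ge m(1-Df)\,w(x).\tag{5}$$

**Lineage potential.** Fix $K>2(b+2)/p$. Let $c(0)=2$ and $c(h)=1+\min(1,K/h)$ for $h\ge1$. Define
$$\Pi(v)=\prod_{x\in\Lambda(v)}c(h(x)),\qquad\Phi=\sum_vw(v)\,\Pi(v).$$
Here and below, $v$ ranges over the $\mathsf{PT}$ False nodes. Note that $\Phi\ge F$, and that $\Pi(v)$ never increases.

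### 4.1 Elimination of an arbitrary burst

**Lemma 12.** *Under (H), there is a constant $c_0>0$ such that $\mathcal D\Phi\le-c_0\Phi$ in every state.*

*Proof.* Let $\pi\le p$ be the probability that a given edge of the next step is successful. Put
$$\mu=\mathbf E\{M(1-\pi)^{M-1}\}\ge(1-p)^D.$$

*Gains.* If some edge is successful, the new node is relabelled and no term of $\Phi$ increases. Otherwise, an edge from a False node $v$ adds at most $b\Pi(v)$ through the weight of $v$. If $v$ is the new node's predecessor, the new term adds at most $2\Pi(v)$.

So the gains charged to $v$ have rate at most $\mu(b+2)\,w(v)\Pi(v)$. If the lineage of $v$ has $d\le k-1$, the edge from $v$ must be uninspected, and this rate is multiplied by $1-p$.

*Losses.* Let $u$ be a $\mathsf{PT}$ node within distance $k-1$ below a minimal false node. Steps whose only successful edge comes from $u$ occur at rate $\mu p\,w(u)$. They relabel $u$, by (P1). These events are disjoint for different $u$.

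We now bound gains minus losses for each $v$, in units of $\mu\,w(v)\Pi(v)$.

1. *$d\le k-1$.* Taking $u=v$ removes the whole term. The balance is at most
$$(b+2)(1-p)-p.$$

2. *$d\ge k$, and $h:=h(v_i)\ge K$ for some $i\le k-2$.* Let $u$ range over the $h$ pure children of $v_i$. They are $\mathsf{PT}$ and within distance $k-1$ of $v_0$. Relabelling one of them also relabels $v_i$, which divides the term by at least $1+K/h$. The balance is at most
$$b+2-\frac{phK}{h+K}\le b+2-\frac{pK}2.$$

3. *$d\ge k$, and $h(v_i)<K$ for all $i\le k-2$.* Each of $v_0,\dots,v_{k-2}$ contributes a factor 2 to $\Pi(v)$. Let $u$ range over $v_0,\dots,v_{k-1}$. Each has a $\mathsf{PT}$ child, and so has weight at least $1+b$. The balance is at most
$$b+2-p(1+b)\Big[\sum_{j=1}^{k-1}(1-2^{-j})+\big(1-2^{-(k-1)}\big)\Big]=b+2-p(1+b)(k-1).$$

By (H) and the choice of $K$, all three bounds are negative constants. Summing over $v$ proves the lemma. ∎

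*Proof of Theorem 3.* By Lemma 12 and (F1),
$$\mathbf P\{F(s)>0\}\le\mathbf E\Phi(s)\le e^{-c_0s}\Phi(0)\to0.$$
Once $F=0$, no further False node is born. ∎

### 4.2 The potential at the end of the burst's lifetime

Assume the hypotheses of Theorem 11. By (2), for every small $\delta>0$ and all large $n$,
$$S:=(1+\delta)T_L\le(1-\delta)T_*.$$
So whp $\tau>S$ and the bounds of Lemma 6 hold on $[0,S]$. Write $\Pi=\Pi_{\rm pl}\,\Pi_{\rm hon}$, separating the factors of planted and honest nodes. We bound the two parts in turn.

**Lemma 13 (Planted factors).** *Whp, at time $S$, every $v$ has $\Pi_{\rm pl}(v)\le2e$.*

*Proof.* **Case $b=0$.** We show that whp all planted nodes are $\mathsf{PF}$ by time $S$.

For a planted node $x$, let $N_j^x$ count the nodes reached from $x$ by passing $j$ times to a pure child. By (P2), these nodes are all $\mathsf{PT}$ while $x$ is. So by (5), Lemma 7 applies, with its lower bound valid until $\tau$ or the relabelling of $x$. Since $L=O(S^k)$, whp this bound holds for all planted nodes at once.

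The oldest planted $\mathsf{PT}$ node $x$ is minimal false, since any False parent of it is an older planted node. Suppose a node counted by $N_{k-1}^x$ gains a pure child through an inspected edge. That edge is the only successful one, so (P1) and (P2) force $x$ to be relabelled.

Hence, as long as the bounds hold, $s<\tau$ and a planted $\mathsf{PT}$ node remains, steps that relabel a planted node occur at rate at least
$$pm\frac{(ms)^{k-1}}{(k-1)!}-O(S^{k-5/4}).$$
The integral of this rate over $[0,S]$ is $((1+\delta)^k-o(1))L$. There can be at most $L$ such steps. By (F3), a planted node is still $\mathsf{PT}$ at time $S$ with probability $o(1)$.

**Case $b>0$.** Call a planted node *internal* as long as it is $\mathsf{PT}$ and has a planted $\mathsf{PT}$ child. An internal node $x$ has $w(x)\ge1+b+bh(x)$. Put $X=1/(1+bh(x))$. By (5), while $x$ is internal and before $\tau$,
$$\mathcal DX\le-m(1-D\ell^{-2})\,(1+b+bh)\,\frac b{(1+bh)(1+b+bh)}=-mb(1-D\ell^{-2})\,X.$$
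Since $e^{mbS}=L^{1+\delta}$, (F1) gives
$$\mathbf E\big\{X(S);\ x\text{ is internal at time }S,\ \tau>S\big\}=O(L^{-1-\delta}).$$
Also $c(h(x))-1=O(X)$. Sum over the $L$ planted nodes and apply Markov's inequality. Whp, the sum of $c(h(x))-1$ over all internal $x$ at time $S$ is at most 1.

The planted nodes of a lineage form an initial segment, and all but the last of them are internal. The internal ones contribute a factor of at most $e$, and the last a factor of at most 2. ∎

**Lemma 14 (Honest factors).** *Whp, at time $S$,*
$$\sum_vw(v)\,\Pi_{\rm hon}(v)\le n^{o(1)}\,Le^{m(1+b)S}.$$

*Proof.* We credit each node in advance for the pure children it is likely to gain by time $S$. Let
$$g(s,h)=\mathbf E\,c\big(h+\mathrm{Poisson}(S-s)\big).$$
Then $g\ge1$, $g$ is nonincreasing in $h$, $g(S,h)=c(h)$, and
$$\partial_sg(s,h)+g(s,h+1)-g(s,h)=0.\tag{6}$$
Let $G(v)$ be the product of $g(s,h(x))$ over the honest $x\in\Lambda(v)$, and put
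$$\Psi=\sum_vw(v)\,G(v).$$
Then $\Psi(0)\le C_0L$, and $\Psi(S)$ is the sum to be bounded.

Relabelling can only decrease $\Psi$. Before $\tau$, (5) shows that each node of a lineage gains pure children at rate at least 1, because $m>1$. No two nodes gain one in the same step. So by (6), the time derivative and the jumps of the counts $h(x)$ together contribute a nonpositive drift to each $G(v)$.

The remaining changes come from new edges. An edge from $v$ adds at most $bG(v)$ through the weight of $v$, and at most $g(s,0)G(v)$ through the new node. Hence, before $\tau$,
$$\mathcal D\Psi\le m\big(b+g(s,0)\big)\Psi.$$

We have $c(h)-1\le2K/(h+1)$ and $\mathbf E\{1/(1+\mathrm{Poisson}(u))\}\le1/u$. Therefore
$$\int_0^S\big(g(s,0)-1\big)\,ds\le\int_0^S\min(1,2K/u)\,du=O(\log S).$$
By (F1), whp $\Psi(S)\le\ell\,C_0L\,S^{O(1)}e^{m(1+b)S}$. ∎

*Proof of Theorem 11.* For $s\le S$, Lemma 6 gives
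$$\frac FY\le C_0\frac WU\le n^{o(1)}\,\frac Ln\,e^{(m-1)S}.$$

For $s\ge S$, apply Lemma 12 and (F1) from time $S$, and then Lemmas 13 and 14. Whp,
$$\sup_{s\ge S}F(s)\le\ell\,\Phi(S)\le n^{o(1)}\,Le^{m(1+b)S}.$$
Meanwhile
$$Y(s)\ge U(S)/C_0\ge n^{1-o(1)}e^{(1+bm)S}.$$
So the same bound on $F/Y$ holds at all times. By (2), it is at most $n^{\alpha-1+O(\delta)}$, and $\delta$ is arbitrary. ∎

## 5 Bursts in the tree-like process

When $M=1$, a False node has no reproductive advantage, and the process compares with a Pólya urn.

*Proof of Proposition 4.* Let $R=W/(W+U)$. Since $U\le V$, the next parent is False with probability $f\le R$.

If the parent is False, $W$ grows by at most $1+b$ and $U$ is unchanged. Otherwise $U$ grows by $1+b$ and $W$ is unchanged. So the conditional expectation of $R$ after the step is at most
$$\frac{W+f(1+b)}{W+U+1+b}\le R.$$
Thus $R$ is a nonnegative supermartingale, and it starts at a value of at most $C_0L/n$. Since $F/(F+Y)\le C_0R$, the maximal inequality gives
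$$\mathbf P\{\rho\ge\zeta\}\le\frac{C_0^2L}{\zeta n}.\qquad∎$$
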